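# A Short Proof of Convergence for the Recursive Fréchet Mean Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Recursive Fréchet Mean Estimator (RFME) of Wang and Soto averages manifold-valued data along a binary tree. Their consistency theorem states that its variance tends to zero. We prove this theorem with one telescoping sum, Taylor's formula, and the triangle inequality. The proof covers all sample sizes and the full range of radii, needs no density, and gives mean-square convergence to a deterministic point. Wang and Soto also assert that RFME is unbiased, and conclude that this point is the population Fréchet mean. These two assertions are false in general, as we show with an absolutely continuous distribution satisfying their assumptions. We recover both under symmetry, and we bound the asymptotic bias in the general case.

## 1 INTRODUCTION

The average of points in Euclidean space can be computed by merging them two at a time, in any order. On a Riemannian manifold one can still merge two points by moving along the geodesic between them, but the result now depends on the order of the merges. Each order defines an inexpensive estimator, which has to be compared with the mean of Fréchet [1948].

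The sequential order is well understood. Sturm [2003] proved that it recovers the Fréchet mean in nonpositive curvature. Positive curvature is harder, because the squared distance to a point of a convex ball need not be convex on that ball. Brunel and Serres [2025] work on smaller balls, where it is convex. Yokota [2018] and Boukhateb et al. [2026] reach the full range of radii, using a jointly convex function and a weighted distance, respectively.

Wang and Soto [2026] proposed a balanced order, which allows parallel computation, and called the result RFME. Their Theorem 3.3 (Consistency) states that the variance of RFME tends to zero. Their proof, the only earlier one we know, argues by contradiction and relies on their Theorem 3.2 (Unbiasedness). From the two theorems they conclude that RFME converges to the Fréchet mean.

In this paper we give a direct proof of their Theorem 3.3 at full strength, with no appeal to unbiasedness or to the Fréchet mean. **Their Theorem 3.2, and the conclusion that the limit is the Fréchet mean, are false as stated.** We give a counterexample to both, together with conditions under which the limit is the Fréchet mean.

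Several ideas come from earlier work. Applying strong convexity layer by layer is the idea of Wang and Soto. We move the base point to the center of the ball and sum the resulting inequalities. Deducing convergence from summable squared increments follows the theory of manifold-valued martingales [Darling, 1983, Kendall, 1990]. Comparing geodesic and linear averages to second order is standard for subdivision schemes [Wallner and Dyn, 2005]. Laws of large numbers for nonlinear averages of real variables on trees were proved by Wehr [1997], Li and Rogers [1999], and Jordan [2002]. Es-Sahib and Heinich [1999] built a different barycenter from midpoints in nonpositive curvature, and our counterexample locates the limit with a convex function, in the manner of Émery and Mokobodzki [1991].

Section 2 collects the standard facts we use. Section 3 describes the estimator and proves the theorem. Section 4 gives the counterexample, and Section 5 compares the two proofs.

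## 2 BACKGROUND

### 2.1 RIEMANNIAN MANIFOLDS

Let $\mathcal M$ be a complete smooth Riemannian manifold with distance $d$ and sectional curvature at most $\kappa'$. Fix $p\in\mathcal M$ and a radius

$$0<r<\tfrac12\min\{\operatorname{inj}\mathcal M,\ \pi/\sqrt{\kappa'}\},\tag{1}$$

where $\pi/\sqrt{\kappa'}$ is read as $\infty$ if $\kappa'\le0$. Let $K$ be the closure of the open ball $B_r(p)$, and put

$$f=d^2(p,\cdot),\qquad \ell=\log_p .$$

Both maps are smooth near the compact set $K$. We use two textbook facts, Whitehead's convexity theorem and the Hessian comparison theorem [Chavel, 2006, Chapter IX; Lee, 2018, Chapter 11].

* Any $x,y\in K$ are joined by a unique minimizing geodesic $\alpha_t(x,y)$, $0\le t\le1$. It lies in $K$ and depends continuously on $x$ and $y$.
* On $K$ we have $\operatorname{Hess}f(w,w)\ge2\lambda\|w\|^2$, where $\lambda=1$ if $\kappa'\le0$, and $\lambda=r\sqrt{\kappa'}\cot(r\sqrt{\kappa'})\in(0,1)$ otherwise.

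Let $L$ and $H$ be the maxima of $\|D\ell(w)\|$ and $\|\operatorname{Hess}\ell(w,w)\|$ over unit tangent vectors $w$ at points of $K$, with the Hessian taken componentwise. They are finite by compactness, and $\ell$ is $L$-Lipschitz on $K$.

For a real or vector-valued $C^2$ function $g$, Taylor's formula gives

$$\tfrac12\big(g(0)+g(1)\big)-g(\tfrac12)=\tfrac12\int_0^1\min(t,1-t)\,g''(t)\,dt .$$

Apply it to $f$ and $\ell$ along a geodesic. For $x,y\in K$ with midpoint $m=\alpha_{1/2}(x,y)$, we obtain

$$\tfrac12\big(f(x)+f(y)\big)-f(m)\ \ge\ \tfrac{\lambda}{4}\,d^2(x,y),\tag{2}$$

$$\big\|\tfrac12\big(\ell(x)+\ell(y)\big)-\ell(m)\big\|\ \le\ \tfrac{H}{8}\,d^2(x,y).\tag{3}$$

### 2.2 FRÉCHET MEAN AND VARIANCE

We reserve $\mathbb E$ for ordinary expectation. The variance of a bounded random point $Y$ is

$$\operatorname{var}(Y)=\min_{q\in\mathcal M}\mathbb E\,d^2(q,Y),$$

and a minimizer is a Fréchet mean. An estimator is *unbiased* if its Fréchet mean equals that of the population.

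If $Y\in B_r(p)$ almost surely, then its Fréchet mean $\mu$ is unique, lies in $B_r(p)$, and satisfies $\mathbb E\log_\mu Y=0$ [Afsari, 2011, Theorem 2.1]. The convergence proof does not use this result.

## 3 RECURSIVE MEAN ALGORITHM

To *merge* points $x,y$ of weights $w_1,w_2$ is to replace them by the point $\alpha_{w_2/(w_1+w_2)}(x,y)$, of weight $w_1+w_2$. The estimator $\hat\mu_n$, written $\hat\mu^{(n)}_{0,1}$ by Wang and Soto, is defined as follows.

**Algorithm 1** (RFME of Wang and Soto [2026])

1. Give each of $X_1,\dots,X_n$ weight one. If $n=1$, return $X_1$.
2. Choose $k$ with $2^k<n\le2^{k+1}$. Merge the first $n-2^k$ disjoint adjacent pairs, leaving a row of $2^k$ nodes.
3. Merge the row in adjacent pairs, and repeat until one node remains. Return it as $\hat\mu_n$.

We need one observation about this tree for $n\ge3$. The row produced in line 2 consists of nodes of weight two followed by nodes of weight one. Each half of the row has the same form, so each child of the root is the RFME of its own block of observations. Both blocks have size between $2^{k-1}$ and $2^k$, and in at least one half all the weights are equal. Hence the block sizes can be labeled $a$ and $c$ so that

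$$a+c=n,\qquad a,c\ge n/3,\qquad c\text{ is a power of two}.\tag{4}$$

### 3.1 THEORETICAL GUARANTEES

**Assumption 3.1.** The points $X,X_1,X_2,\dots$ are i.i.d. and lie almost surely in a ball $B_r(p)$ satisfying (1).

This is the setting of Wang and Soto, without their requirement of a density. The next statement contains their Theorem 3.3.

**Theorem 3.2** (Convergence). *Under Assumption 3.1 there is a deterministic point $b\in K$ such that*

$$\operatorname{var}(\hat\mu_n)\le\mathbb E\,d^2(\hat\mu_n,b)\longrightarrow0\qquad(n\to\infty).$$

*Proof.* Let $Z_k=\hat\mu_{2^k}$. Then $Z_{k+1}$ is the midpoint of $Z_k$ and an independent copy $Z_k'$. Put $s_k=\mathbb E\,d^2(Z_k,Z_k')$.

*Step 1: telescoping.* By (2), $\frac\lambda4s_k\le\mathbb Ef(Z_k)-\mathbb Ef(Z_{k+1})$. Since $0\le f\le r^2$ on $K$,

$$\sum_{k\ge0}s_k\le 4r^2/\lambda.\tag{5}$$

*Step 2: the limit.* Let $v_k=\mathbb E\,\ell(Z_k)$. By (3), $\|v_{k+1}-v_k\|\le Hs_k/8$. So by (5), $v_k$ converges to some $v$ with $\|v\|\le r$. Moreover,

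$$\mathbb E\|\ell(Z_k)-v_k\|^2=\tfrac12\,\mathbb E\|\ell(Z_k)-\ell(Z'_k)\|^2\le\tfrac12L^2s_k\longrightarrow0 .$$

Thus $\ell(Z_k)\to v$ in mean square. Since $\exp_p$ is Lipschitz on bounded sets, $Z_k\to b:=\exp_pv$ in mean square.

*Step 3: all sample sizes.* Let $e_n=(\mathbb E\,d^2(\hat\mu_n,b))^{1/2}\le2r$. For $n\ge3$, let $U$ and $V$ be the children of the root, with block sizes $a$ and $c$ as in (4). Then $d(\hat\mu_n,V)=\frac an\,d(U,V)\le\frac23\,d(U,V)$. The triangle inequality, in $\mathcal M$ and then in mean square, gives

$$e_n\le e_c+\tfrac23(e_a+e_c).$$

As $n\to\infty$, both $a$ and $c$ tend to infinity, and $e_c\to0$ by Step 2. Hence $\limsup e_n\le\frac23\limsup e_n$, and so $e_n\to0$. □

This completes the proof of the consistency theorem of Wang and Soto. The rest of the paper concerns a separate question: whether $b$ equals the Fréchet mean $\mu$ of $X$. We begin with two positive answers. Brunel and Serres [2025] also use symmetry to justify a parallel barycenter estimator.

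**Theorem 3.3** (Location of the limit). *Let Assumption 3.1 hold.*

*(a) Suppose that the law of $X$ is invariant under a group of isometries with only one common fixed point in $K$. Then every $\hat\mu_n$ is unbiased, and $b=\mu$.*

*(b) In general, $\|\ell(b)-\ell(\mu)\|\le Hr^2/\lambda$. In particular, $b=\mu$ if the ball is flat. For fixed $\mathcal M$ and $p$, we have $d(b,\mu)=O(r^3)$ as $r\to0$, uniformly in the law of $X$.*

*Proof.* (a) Isometries commute with merging, so the law of $\hat\mu_n$ is invariant under the group. The group therefore fixes the limit $b$. By uniqueness it also fixes the Fréchet means of $X$ and of $\hat\mu_n$, which both take values in $B_r(p)$ because $f$ is convex. All three fixed points lie in $K$, so they coincide.

(b) Step 2 and (5) give $\|\ell(b)-v_0\|\le Hr^2/(2\lambda)$. Taylor's formula along the geodesic from $\mu$ to $X$ gives

$$\|\ell(X)-\ell(\mu)-D\ell_\mu(\log_\mu X)\|\le\tfrac H2\,d^2(\mu,X).$$

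Since $\mathbb E\log_\mu X=0$, it follows that $\|v_0-\ell(\mu)\|\le\frac H2\operatorname{var}(X)\le Hr^2/2$. Adding the two bounds and using $\lambda\le1$ proves the inequality.

In normal coordinates at $p$, the components of $\operatorname{Hess}\ell$ are the Christoffel symbols up to sign. On a flat ball they vanish identically, so $H=0$. In general they are smooth and vanish at $p$, so $H=O(r)$. Finally, $\lambda\to1$ as $r\to0$, and $\exp_p$ is Lipschitz near the origin. □

## 4 A COUNTEREXAMPLE ON THE HYPERBOLIC PLANE

The expectation of a convex function cannot increase from $Z_k$ to $Z_{k+1}$. To separate $b$ from $\mu$, it is therefore enough to find a convex function whose expectation after one merge is already below its value at $\mu$.

**Theorem 4.1** (Asymptotic bias). *On the hyperbolic plane there is an absolutely continuous law satisfying Assumption 3.1 for which $d(b,\mu)\ge3/4$. For this law, $\hat\mu_n$ does not converge in probability to $\mu$, and it is biased for all large $n$.*

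*Proof.* We use the hyperboloid $\{x_0^2-x_1^2-x_2^2=1,\ x_0>0\}$, with $p=(1,0,0)$ and

$$\exp_pu=\big(\cosh\|u\|,\ \sinh\|u\|\cdot u/\|u\|\big),\qquad u\in\mathbb R^2\setminus\{0\}.$$

*The law.* Let $\xi$ equal $(12,0)$ with probability $\frac12$, and each of $(-12,\pm5)$ with probability $\frac14$. Let $\eta$ be independent of $\xi$ and uniform on the unit disk. For $0\le\varepsilon<1$, put

$$X=\exp_p(\xi+\varepsilon\eta).$$

This law is absolutely continuous when $\varepsilon>0$. Assumption 3.1 holds with $r=14$ and $\kappa'=0$, and also with the positive bound $\kappa'=1/100$.

In polar coordinates the metric $d\rho^2+\sinh^2\!\rho\,d\theta^2$ dominates the Euclidean one, so $\ell=\log_p$ is $1$-Lipschitz on the whole plane. Since $\mathbb E\,\ell(X)=0$, every point $q$ satisfies

$$\mathbb E\,d^2(q,X)\ge\mathbb E\|\ell(q)-\ell(X)\|^2=d^2(q,p)+\mathbb E\,d^2(p,X).$$

Hence $\mu=p$ for every $\varepsilon$.

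*The convex function.* Take the Busemann function $\beta(x)=\ln(x_0-x_1)$, which has $\beta(p)=0$. Along a complete unit-speed geodesic, the positive function $x_0-x_1$ has the form $Ae^t+Be^{-t}$, necessarily with $A,B\ge0$. Thus $\beta$ is convex and $1$-Lipschitz.

*One merge.* First let $\varepsilon=0$. We have $\beta(\exp_p(12,0))=-12$. The other two atoms $y^\pm=\exp_p(-12,\pm5)$ lie at distance $13$ from $p$, so $\beta(y^\pm)\le13$. Therefore $\mathbb E\beta(X)\le\frac12$.

Write $y^\pm=(y_0,y_1,\pm s)$, where $s=\frac5{13}\sinh13>e^{11}$. The midpoint of these two points is $m=(y_0,y_1,0)/\sqrt{1+s^2}$, so

$$\beta(m)=\beta(y^\pm)-\tfrac12\ln(1+s^2)<\tfrac12\big(\beta(y^+)+\beta(y^-)\big)-11 .$$

The event $\{X_1,X_2\}=\{y^+,y^-\}$ has probability $\frac18$. Using convexity on its complement, we get

$$\mathbb E\beta(\hat\mu_2)\le\tfrac12-\tfrac{11}8=-\tfrac78 .$$

By bounded convergence, the left side is continuous in $\varepsilon$. Fix $\varepsilon>0$ small enough that $\mathbb E\beta(\hat\mu_2)\le-\frac34$.

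*The limit.* By convexity, $\mathbb E\beta(Z_k)\le-\frac34$ for all $k\ge1$. Theorem 3.2 then gives $\beta(b)\le-\frac34$, and so

$$d(b,\mu)\ge\beta(p)-\beta(b)\ge\tfrac34 .$$

Since $\hat\mu_n\to b$ in probability, it does not converge to $\mu$. Finally, the Fréchet mean $m_n$ of $\hat\mu_n$ satisfies $d(m_n,b)\le\operatorname{var}(\hat\mu_n)^{1/2}+e_n\le2e_n\to0$. Hence $m_n\ne\mu$ for all large $n$. □

## 5 DISCUSSION

The argument of Wang and Soto tracks $\mathbb E\,d^2(\cdot,\mu)$ through the layers and seeks to show that it decreases to zero. This requires the convexity of $d^2(\cdot,\mu)$, which can fail under (1) in positive curvature. It also requires unbiasedness. Their proof of unbiasedness takes logarithms at a point of the geodesic joining two observations, and then treats that random point as fixed under the expectation. Theorem 4.1 shows that this step cannot be repaired.

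Our proof tracks $\mathbb E\,d^2(\cdot,p)$, for which convexity holds on the whole ball, and never needs the value of its limit. Boundedness alone gives (5). Since $\operatorname{var}(Z_k)\le s_k$, that single line already proves the variance statement when $n$ is a power of two. Steps 2 and 3 supply the limit point and the remaining sample sizes.

The bias is compatible with the good empirical performance that Wang and Soto report. Their synthetic distributions are rotationally symmetric about the mean, and Theorem 3.3 shows that, under Assumption 3.1, such symmetry removes the bias. It also shows that the bias is at most cubic in the radius for concentrated data. Our counterexample has negative curvature, and we have not determined the exact size of the bias for asymmetric laws on the sphere.
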